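# Sharp Attention Has to Choose: A Converse to the Positional–Symbolic Exclusion Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Urrutia et al. proved that an attention head cannot be both positional and symbolic unless its attention is uniform. We ask why a head should be either. We show that sharp attention with bounded logits forces this, whatever the logits function. Shuffle the $n$ keys of a head at random. Let $\varepsilon$ be the probability that two draws from its attention differ, and let its logits span a range $\ln(n-1)+D$. If $\varepsilon D$ is small, the head is close to a priority list of $O(D)$ rules, each of which looks up one fixed position or one fixed token. We determine the exact asymptotic trade-off: for $\varepsilon D<4$, short lists account for at least a fraction $(1-\frac12\sqrt{\varepsilon D})^2$ of the attention, and this bound is attained. We also show that each rule costs $\ln(1/\varepsilon)$ of logit range. In particular, a sharp head whose $D$ is within a factor less than two of the minimum is close to a purely positional or a purely symbolic head. Finally, we find the exact trade-off for heads that attend to $k$ tokens.

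## 1 Introduction

> "Yes; but you must wager. It is not optional."
>
> — *Blaise Pascal, Pensées*

Attention heads are commonly sorted into those that look at a place and those that look for a content. Urrutia et al. (2025) made this precise. A head is *positional* if its logits stay in place when the keys are permuted, and *symbolic* if they move with the keys. Their exclusion principle says that a head close to both has nearly constant logits.

That principle leaves room for heads that are neither, and almost every logits function is neither. Yet in controlled experiments, successful training coincides with heads becoming pure (Urrutia et al., 2026). One might attribute this to the tasks, to the optimizer, or to Rotary Positional Encoding (RoPE). We show that softmax itself supplies a reason. It needs a gap between the two largest logits, and a head that mixes position and content freely cannot keep that gap open cheaply.

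We address three questions:

- Must a head that attends sharply, however its keys are ordered, be positional or symbolic?
- How much logit range does it take to be sharp without being either?
- What changes if the head attends to several tokens?

**Contributions.** The results are theoretical and hold for any positional encoding and head dimension. The quantities $\varepsilon$ and $D$ are those of the abstract.

1. We prove an *inclusion principle* (Theorem 1). If $\varepsilon D$ is small, the head is close to a priority list of about $D$ positional and symbolic look-ups. The bound is explicit, and its dependence on $n$ is an additive $O(\ln n/n)$.

2. We show that the resulting curve is optimal at every point (Theorem 2). Pure heads reach error $\varepsilon$ with $D\approx\ln(1/\varepsilon)$. Heads that favor no small set of positions or tokens need $D\approx4/\varepsilon$.

3. We show that $D$ below $(K+1)\ln(1/\varepsilon)$, by any fixed factor, buys only $K$ rules (Theorem 3). The case $K=1$ says that the cheapest sharp heads are pure.

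4. We extend the optimal curve to heads that attend to $k$ tokens (Theorem 4).

### 1.1 Related Work

**Positional and symbolic heads.** Barbero et al. (2024) linked positional and semantic patterns to high and low RoPE frequencies. Urrutia et al. (2025, 2026) showed that particular tasks require one behavior or the other. Shi et al. (2026) report that many trained heads show features of both. We assume no task, and our lists describe which mixtures are compatible with sharpness. We know of no earlier converse to the exclusion principle.

**Sharpness and logit range.** Bounded logits disperse attention on long inputs, so sharpness needs a range of about $\ln n$ (Veličković et al., 2025). Our results concern the range beyond that. Varre et al. (2026) show that gradient flow favors low-entropy softmax outputs, which motivates our hypothesis.

**Dictatorships on the symmetric group.** The closest mathematics comes from Boolean function analysis. A Boolean linear function of a permutation depends on one image or one preimage (Ellis, Friedgut and Pilpel, 2011). Ellis, Filmus and Friedgut (2015, §2.5) proved that if a random permutation almost always meets a set of matrix cells exactly once, then the set nearly fills a row or a column. Filmus (2021) gave the sharp stability theorem for linear functions.

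These results cover logits that take two values, where they give better error terms than our Theorem 3. They do not cover general softmax heads. The normalizer is a linear function of the permutation, but it can vary over many orders of magnitude, and the one-line conclusion is then false (Proposition 1).

**Borrowed ideas.** Priority lists are a form of decision list (Rivest, 1987). We represent softmax by Gumbel perturbations (see Maddison et al., 2014). Fixing one cell of a permutation by a transposition is standard; see Filmus (2021, Lemma 2.5). Avoiding ties among *independent* contenders with few priority levels is a classical problem in channel access (Tay et al., 2004). Our extremal heads use a profile of that kind. The main step here is to show that the dependence within a permutation offers only one way to do better, namely rows and columns.

## 2 Preliminaries

Fix a head with logits function $L$, keys $x_1,\dots,x_n$ with $n\ge7$, and a query $x_{n+1}$. Its **logit matrix** is
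$$a_{ij}=L(x_{n+1},n+1,x_i,j),\qquad i,j\in[n].$$
Rows are tokens and columns are positions. In the sense of Urrutia et al. (2025), the head is positional exactly when $a_{ij}$ does not depend on $i$. It is symbolic exactly when $a_{ij}$ does not depend on $j$. As in their exclusion principle, we permute the vectors entering the head and omit the query's attention to itself.

A **line** is a row or a column. Two cells are **compatible** if they share no line. A **shuffle** $M$ is a set of $n$ pairwise compatible cells, and it is always drawn uniformly. Its attention weights are
$$w_c=e^{a_c}/Z\quad(c\in M),\qquad Z=\sum_{c\in M}e^{a_c}.$$

**Definition 1 (Blur and excess range).** The *blur* and *excess range* of the head are
$$\varepsilon=\mathbb E\Big[1-\sum_{c\in M}w_c^2\Big],\qquad D=\max a-\min a-\ln(n-1).$$

Write $w^*=\max_c w_c$. Then $1-w^*\le1-\sum w_c^2\le2(1-w^*)$, so small blur means that attention is usually on one token. Since $w^*\le e^D/(1+e^D)$, every head satisfies
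$$D\ge\ln\frac{1-\varepsilon}{\varepsilon}.\tag{1}$$
Pure heads essentially attain this. A matrix equal to $\ln(n-1)+D$ on one line and $0$ elsewhere has blur at most $2e^{-D}$. These are idealized solutions of the Index task (a column) and the Information Retrieval task (a row) of Urrutia et al. (2025).

**About the logits function.** Every real matrix is the logit matrix of a RoPE head. Take one-hot tokens and the angles $2\pi p/n$, $0\le p\le n/2$, and expand each row in a Fourier series. All our examples are therefore RoPE heads.

## 3 Sharp attention is positional or symbolic

All proofs are in the Appendix.

### 3.1 Definitions

**Definition 2 (Rules and priority lists).** A *rule* is a subset of a line. A *priority list* is a sequence of rules. On a shuffle $M$, it selects the unique cell of $M$ in the first rule that meets $M$, and it abstains if there is no such rule.

A rule in column $j$ is a positional look-up: read position $j$, and accept if the token found belongs to a given set. A rule in row $i$ is a symbolic look-up: find token $i$, and accept if its position belongs to a given set.

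**Definition 3 (Purity).** Let $\rho_K$ be the largest expected attention weight of the selected cell, over lists of at most $K$ rules. An abstention counts as $0$. Let $\kappa_K$ be the largest expected attention on a fixed union of at most $K$ lines.

Clearly $\rho_K\le\kappa_K$ and $\rho_1=\kappa_1$. The number $1-\rho_1$ is the mean total variation distance to the nearest hard-attention head that always reads one position or always follows one token.

### 3.2 The positional–symbolic inclusion principle

**Theorem 1 (The inclusion principle).** *Suppose a head has blur at most $\varepsilon\in(0,1]$ and excess range at most $D>0$. For every integer $K\ge1$, with $\eta=D/K$,*
$$1-\rho_{K+1}\le\frac{e^\eta-1}{\eta}\left[1-\Big(1-\tfrac12\sqrt{\varepsilon D}\Big)_+^2+6\sqrt\varepsilon+\frac{7\ln n}{n}\right].$$

In particular, some list of $\lceil D\rceil+1$ rules misses at most
$$(e-1)\big(\sqrt{\varepsilon D}+6\sqrt\varepsilon+7\ln n/n\big)$$
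of the attention.

The idea is as follows. Suppose two shuffles are won by compatible cells with similar logits. Then a third shuffle contains both cells and has a near tie. So, to be sharp, the head must keep the winners at each logit level inside one line. Reading these lines from the top level down gives the list.

**Corollary 1.** *Along any sequence of heads with $n,D\to\infty$, $\varepsilon D\to z$ and $K/D\to\infty$,*
$$\liminf\rho_K\ge\big(1-\tfrac12\sqrt z\big)_+^2 .$$

**Remark 1.** Very negative logits are harmless. Suppose $\ln Z$ lies in an interval of length $D'$ with probability at least $1-\tau$. Then Theorem 1 holds with $D=D'+\ln(1/\varepsilon)>0$ in place of the excess range, and with $2\tau$ added inside the bracket.

### 3.3 The trade-off is exact

**Theorem 2.** *For every $z\in(0,4)$ there is a sequence of heads with $D\to\infty$, $n/D\to\infty$ and $\varepsilon D\to z$ such that, whenever $K=o(n)$,*
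$$\limsup\kappa_K\le\big(1-\tfrac12\sqrt z\big)^2 .$$

So the curve cannot be improved, even with far more rules or with the weaker measure $\kappa_K$. The threshold is $\varepsilon D=4$. Below it, a positive fraction of the attention must go to few positions and tokens. As $z$ approaches $4$, that fraction can be made arbitrarily small.

The extremal head has a sparse, scattered set of token–position pairs with graded priorities. When none of them occurs, it falls back on a positional sink.

## 4 The price of each rule

Theorem 1 is aimed at $D$ of order $1/\varepsilon$. Near the minimum (1), the number of rules is determined exactly.

**Theorem 3.** *Let $K\ge1$ be an integer, let $0<\beta<K+1$, and put $\alpha=(K+1-\beta)/(2K+4)$. If a head has blur at most $\varepsilon\in(0,1)$ and excess range at most $\beta\ln(1/\varepsilon)$, then*
$$1-\rho_K\le K\Big(24+\ln\frac1\varepsilon\Big)\Big(\varepsilon^\alpha+\frac1n\Big).$$

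**Corollary 2 (The cheapest sharp heads are pure).** *Fix $\beta<2$. If $\varepsilon\to0$, $\ln(1/\varepsilon)=o(n)$ and $D\le\beta\ln(1/\varepsilon)$, then $\rho_1\to1$.*

Together with the exclusion principle, this gives a dichotomy for such heads: they are close to one of the two behaviors, and they cannot have both.

As another example, take logits of range $b\ln n$ and blur at most $n^{-\gamma}$, for fixed $\gamma>0$ and $b>1+\gamma$. Theorem 3 shows that the head is asymptotically a list of $\lfloor(b-1)/\gamma\rfloor$ rules.

The threshold $K+1$ cannot be raised.

**Proposition 1.** *Fix $K\ge1$. There are heads with blur at most $\varepsilon$, excess range $(K+1)\ln(4/\varepsilon)$, and $\kappa_K\le1-2^{-K}+o(1)$ as $\varepsilon\to0$ and $n\to\infty$.*

## 5 Heads that attend to several tokens

Let $\varepsilon_k$ be the probability that $k+1$ independent draws from the attention of one random shuffle are all different. Thus $\varepsilon_1$ is the blur. If the $k$ largest weights carry $1-\tau$ of the attention on average, then $\varepsilon_k\le(k+1)\tau$.

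**Theorem 4.** *Fix $k\ge1$ and put $z_k=(k+1)^{k+1}/k!$. Along any sequence of heads with $n,D\to\infty$, $\varepsilon_kD^k\to z$ and $K/D\to\infty$,*
$$\liminf\kappa_K\ge\Big(1-(z/z_k)^{1/(k+1)}\Big)_+^{k+1}.$$
*For every $z\in(0,z_k)$, there is a sequence of heads with $D\to\infty$, $n/D\to\infty$ and $\varepsilon_kD^k\to z$ for which $\limsup\kappa_K$ is at most this value whenever $K=o(n)$.*

Allowing $k$ tokens therefore lowers the cost of avoiding both behaviors to order $\varepsilon_k^{-1/k}$. That cost is still polynomial, whereas pure heads pay a logarithm.

## 6 Conclusions and future directions

The exclusion principle says that a focused head cannot be both positional and symbolic. We have shown that a sharp head with moderate logits must be assembled from a few positional and symbolic look-ups, and we have found the exact price of escaping this. Urrutia et al. (2025) conjectured that the two behaviors are the building blocks of all heads. For attention patterns and priority lists, our theorems identify the regime in which such a description is forced.

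The results have two limits. They assume sharpness on average over all shuffles of the head's input vectors, so a head that is sharp only on specially ordered inputs is not constrained. They also say nothing about training dynamics. They do suggest an experiment: tightening a cap on the logits should make the heads that remain sharp purer.

Our extremal heads use many RoPE angles. Whether a few angles can attain the constant $4$ is open.

## A Tools and proofs for Section 3

Shift the logits so that $\min a=0$, and put $B=\max a$. Below, $\varepsilon$ may be any upper bound on the blur $\varepsilon_1$.

### A.1 Attention as a race

Give each cell an independent standard Gumbel variable $\xi_c$, independent of $M$. Let $Y=\max_{c\in M}(a_c+\xi_c)$, and let $C$ be the maximizing cell. Given $M$, the cell $C$ has law $w$ and is independent of $Y$, and $\Pr(Y\le t\mid M)=\exp(-Ze^{-t})$.

For a set $\Gamma$ of pairwise compatible cells, define
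$$h_\Gamma(t)=\mathbb E\Big[\mathbf 1_{\Gamma\subseteq M}\,\exp(-Ze^{-t})\prod_{c\in\Gamma}e^{a_c-t}\Big].$$
Then $G=h_\emptyset$ is the distribution function of $Y$, and $g_c=h_{\{c\}}$ is the density of $Y$ on the event $C=c$. Put
$$g=\sum_cg_c=G',\qquad g_\ell=\sum_{c\in\ell}g_c\ \text{ for a line }\ell,\qquad\delta=g-\max_\ell g_\ell .$$
Let $T_k$ be the sum of $h_{\{c_0,\dots,c_k\}}$ over ordered $(k+1)$-tuples of pairwise compatible cells.

**Lemma 1.**

(a) *The function $e^{|\Gamma|t}h_\Gamma(t)$ is nondecreasing, and $g_c\le1/(en)$.*

(b) *$\varepsilon_k=\frac1{k!}\int_{\mathbb R}T_k$.*

(c) *For $u,v\ge0$, we have $\Pr(Y\le\ln(n-1)+v)\le\varepsilon e^v$ and $\Pr(Y>B+u)\le e^{-u}+\varepsilon$.*

*Proof.* (a) Monotonicity is clear from the definition. For the bound, use $\Pr(c\in M)=1/n$, $Z\ge e^{a_c}$ and $ye^{-y}\le1/e$.

(b) Use $\int e^{-(k+1)t}\exp(-Ze^{-t})\,dt=k!/Z^{k+1}$.

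(c) Each $c\in M$ has $1-w_c\ge(n-1)/Z$, so $\varepsilon\ge(n-1)\,\mathbb E[1/Z]$. The first bound follows from $\exp(-Ze^{-t})\le e^t/Z$.

For the second, $Z\le e^B/w^*$ gives
$$\Pr(Y>B+u\mid M)\le\min(1,e^{-u}/w^*)\le e^{-u}+1-w^*.\tag{2}$$
Take expectations and use $\mathbb E[1-w^*]\le\varepsilon$. ∎

### A.2 Compatible winners produce ties

Let $b$ be an $m\times m$ matrix with entries in $[0,1]$, and put $\Pi=\operatorname{per}(b)/m!=\mathbb E\prod_{c\in M}b_c$. Let $\Pi_\Gamma$ be the same quantity for the submatrix obtained by deleting the rows and columns of $\Gamma$. It equals $1$ for the empty matrix.

**Lemma 2.**

(i) *For a uniformly random cell $f$, $\mathbb E_f\Pi_f\le\Pi+1/m$.*

(ii) *For every cell $c$, $\Pi_c\ge\Pi-1/m$.*

(iii) *Let $m\ge2$. Let $r$ and $s$ be the means of $b$ over the row and the column of $c$, with $c$ itself excluded. Then*
$$-\frac1m\le\Pi-\frac{m-1}m\,rs\,\Pi_c\le\frac3m .$$

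*Proof.* (i) We have
$$\mathbb E_f\Pi_f-\Pi=\frac1m\,\mathbb E\sum_{f\in M}(1-b_f)\prod_{c\in M\setminus\{f\}}b_c .$$
The sum is the probability that exactly one of $m$ independent trials fails, so it is at most $1$.

(ii) This is trivial for $m=1$. Otherwise let $c=(i,j)$, and condition on the cells of $M$ in row $i$ and column $j$. This gives
$$\Pi=\frac{b_c\Pi_c}m+\frac{m-1}m\,\mathbb E_f\big[b_{ij'}\,b_{i'j}\,\Pi_{\{c,f\}}\big],\tag{3}$$
where $f=(i',j')$ is uniform among the cells compatible with $c$. By (i) for the submatrix, $\mathbb E_f\Pi_{\{c,f\}}\le\Pi_c+1/(m-1)$. Hence $\Pi\le\Pi_c+1/m$.

(iii) Put $d_f=\Pi_{\{c,f\}}-\Pi_c$. By (i) and (ii) for the submatrix, $\mathbb Ed_f\le1/(m-1)$ and $d_f\ge-1/(m-1)$. Thus $\mathbb E(d_f)_+\le2/(m-1)$.

The indices $i'$ and $j'$ are independent, so (3) becomes
$$\Pi-\frac{m-1}m\,rs\,\Pi_c=\frac{b_c\Pi_c}m+\frac{m-1}m\,\mathbb E_f[b_{ij'}b_{i'j}d_f].$$
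Both bounds follow. ∎

**Lemma 3.** *For each $k\ge1$ there is a constant $C_k$, with $C_1=7$, such that for every set $\Gamma$ of $k+1$ pairwise compatible cells and every $t$,*
$$h_\Gamma(t)\ge\Big(1-\frac{C_k}{nG(t)}\Big)_+\frac{\prod_{c\in\Gamma}g_c(t)}{G(t)^k}.$$

*Proof.* Take $b_c=\exp(-e^{a_c-t})$, so that $G=\Pi$. Computing the probability that $\Gamma\subseteq M$ gives
$$\frac{h_\Gamma}{\prod_{c\in\Gamma}g_c}=\frac{n^{k+1}}{n(n-1)\cdots(n-k)}\cdot\frac{\Pi_\Gamma}{\prod_{c\in\Gamma}\Pi_c}.\tag{4}$$
Put $\zeta=nG\le n$. We may assume $\zeta>C_k$.

Let $\Gamma'\subset\Gamma$ have $p\ge1$ cells, let $c\in\Gamma\setminus\Gamma'$, and put $m=n-p$. Let $r,s$ be the means for $c$ in the full matrix. The lower bound in Lemma 2(iii) gives
$$rs\,\Pi_c\le\frac{\zeta+1}{n-1}.$$
After deleting $\Gamma'$, the two means for $c$ are at most $\frac{n-1}{m-1}r$ and $\frac{n-1}{m-1}s$. The upper bound in Lemma 2(iii), applied to that submatrix, gives
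$$\Pi_{\Gamma'}-\frac3m\le\frac{(n-1)^2}{m(m-1)}\,rs\,\Pi_{\Gamma'\cup\{c\}} .$$
Multiplying by $\Pi_c$ and using the previous inequality,
$$\Pi_{\Gamma'\cup\{c\}}\ge\frac{m(m-1)}{(n-1)(\zeta+1)}\,\Pi_c\Big(\Pi_{\Gamma'}-\frac3m\Big).\tag{5}$$

Iterating Lemma 2(ii) gives $\Pi_{\Gamma'}\ge G-p/m$. For $C_k$ large, (5) therefore yields
$$\Pi_{\Gamma'\cup\{c\}}\ge\big(1-O_k(1/\zeta)\big)\,\Pi_c\Pi_{\Gamma'}/G .$$
Apply this for $p=1,\dots,k$ and use (4). This proves the lemma for some $C_k$.

It remains to check $C_1=7$. Let $\Gamma'=\{c'\}$. We have $\Pi_{c'}\ge(\zeta-1)/n$, and so $\frac3{n-1}\le\frac4n\le\frac{4\Pi_{c'}}{\zeta-1}$. Now (4) and (5) give
$$\frac{h_{\{c,c'\}}}{g_cg_{c'}}\ge\frac{n-2}{n-1}\cdot\frac{n(\zeta-5)}{\zeta^2-1}\ge\frac1G\Big(1-\frac2\zeta\Big)\Big(1-\frac5\zeta\Big)\ge\frac1G\Big(1-\frac7\zeta\Big).\qquad∎$$

### A.3 Three further lemmas

**Lemma 4.** *Let $(p_c)$ be a nonnegative matrix with total sum $P$, largest line sum $m$, and largest entry $p^*$. Let $Q=\sum p_cp_{c'}$, summed over ordered compatible pairs. Then*
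$$Q\ge(P-m)^2\qquad\text{and}\qquad Q\ge\tfrac23(P-m)(P-p^*).$$

*Proof.* The zero matrix is trivial. By scaling and transposing, assume $m=1$ and that a row attains it. Let $r_i$ and $s_j$ be the row and column sums, and put
$$R=\sum r_i^2\ge1,\quad S=\sum s_j^2,\quad F=\sum p_c^2,\quad A=P-R\ge0,\quad A'=P-S\ge0 .$$
Inclusion–exclusion gives $Q=P^2-R-S+F$. The first claim is therefore equivalent to $F\ge1-A-A'$, and we may assume $A+A'<1$.

By Cauchy–Schwarz and $r_is_j\ge r_i+s_j-1$,
$$\sqrt{FRS}\ge\sum p_{ij}r_is_j\ge R+S-P=R-A'>0 .$$
Since $S=R+A-A'$ and $R\ge1$,
$$RS(1-A-A')=R\big[(R-A')(1-A')-A(R-1)-A^2\big]\le(R-A')^2 .$$
These two inequalities prove the first claim.

A cell outside the heaviest line is compatible with all but one cell of that line. Hence $Q\ge2(P-m)(m-p^*)$. Adding twice the first claim gives the second. ∎

**Lemma 5.** *Let $0\le f\le g$ be measurable and vanish outside an interval of length $W$, and put $\mu=\int f$. Then*
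$$\int\frac{f^{k+1}}{G^k}\ge\frac{(k+1)^{k+1}}{W^k}\Big(1-(1-\mu)^{1/(k+1)}\Big)^{k+1}.$$

*Proof.* Substitute $y=G(t)$. The ratio $f/g$ becomes a $[0,1]$-valued function on $(0,1)$ with integral $\mu$. Since $y^{-k/(k+1)}$ is decreasing,
$$\int fG^{-k/(k+1)}\ge\int_{1-\mu}^1y^{-k/(k+1)}\,dy=(k+1)\big(1-(1-\mu)^{1/(k+1)}\big).$$
By Hölder's inequality, the left side is at most $W^{k/(k+1)}\big(\int f^{k+1}/G^k\big)^{1/(k+1)}$. ∎

**Lemma 6.** *Let $J_p=(t_p-\eta,t_p]$ be at most $K$ disjoint intervals. Then*
$$1-\rho_K\le\varepsilon+\Pr\Big(Y\notin\bigcup_pJ_p\Big)+(e^\eta-1)\sum_p\delta(t_p).$$

*Proof.* Let $\ell_p$ be a line maximizing $g_\ell(t_p)$. For fixed noise $\xi$, form the rules
$$\{c\in\ell_p:\ a_c+\xi_c\in J_p\},$$
ordered from the highest interval down. If $Y\in J_p$ and $C\in\ell_p$, then no earlier rule meets $M$, and the list selects $C$.

The function $g-g_{\ell_p}$ is a sum of functions $g_c$. By Lemma 1(a),
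$$\Pr(Y\in J_p,\ C\notin\ell_p)\le\int_{J_p}e^{t_p-t}\,\delta(t_p)\,dt=(e^\eta-1)\,\delta(t_p).$$

Let $C'$ be a fresh draw from $w$, independent of $\xi$ given $M$. Then $\Pr(C'\ne C)\le\varepsilon$. So the probability that the list fails to select $C'$ is at most the claimed bound. Some fixed $\xi$ does at least as well as this average. For fixed $\xi$, the probability of selecting $C'$ is the expected weight of the selected cell. ∎

### A.4 Proof of Theorem 1

Put $t_-=\ln(n-1)+\frac12\ln(1/\varepsilon)$, $t_+=t_-+D$ and $I=(t_-,t_+]$. By Lemma 1(c),
$$\Pr(Y\le t_-)\le\sqrt\varepsilon,\qquad\Pr(Y>t_+)\le2\sqrt\varepsilon.\tag{6}$$

Let $\phi=(1-7/(nG))_+$ and $f=\delta\phi\mathbf 1_I$. Apply Lemmas 1(b) and 3, and then Lemma 4 with $p_c=g_c(t)$. This gives
$$\varepsilon\ge\int T_1\ge\int\frac{\phi\,\delta^2}{G}\ge\int\frac{f^2}G .$$
Lemma 5 with $k=1$ now yields $\int f\le1-(1-\frac12\sqrt{\varepsilon D})_+^2$. Also,
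$$\int\delta(1-\phi)\le\int_0^1\min\Big(1,\frac7{ny}\Big)dy\le\frac{7\ln n}n .$$
Therefore
$$\int_I\delta\le1-\Big(1-\tfrac12\sqrt{\varepsilon D}\Big)_+^2+\frac{7\ln n}n.\tag{7}$$

Choose $\omega$ uniformly in $[0,\eta]$, and put $t_p=t_-+\omega+p\eta$ for $p=0,\dots,K$. The $K+1$ intervals $(t_p-\eta,t_p]$ cover $I$. By (6) and $\delta\le g$,
$$\mathbb E_\omega\sum_p\delta(t_p)=\frac1\eta\int_{t_-}^{t_++\eta}\delta\le\frac1\eta\Big(\int_I\delta+2\sqrt\varepsilon\Big).$$
Averaging Lemma 6 over $\omega$ gives
$$1-\rho_{K+1}\le\varepsilon+3\sqrt\varepsilon+\frac{e^\eta-1}\eta\Big(\int_I\delta+2\sqrt\varepsilon\Big).$$
Since $(e^\eta-1)/\eta\ge1$, inequality (7) completes the proof. ∎

Corollary 1 follows because $\eta\to0$ and $\varepsilon\to0$.

For Remark 1, let $I$ be the given interval extended by $\frac12\ln(1/\varepsilon)$ at each end. Since $Y-\ln Z$ is standard Gumbel, each tail in (6) is at most $\sqrt\varepsilon+\tau_\pm$, with $\tau_++\tau_-\le\tau$. The rest of the proof is unchanged.

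### A.5 Proof of Theorem 2

We give the construction for every $k$, which also proves the second part of Theorem 4. Theorem 2 is the case $k=1$.

**Construction.** Define $q\in(0,1)$ by $z=z_k(1-q^{1/(k+1)})^{k+1}$. For $y\in[0,1]$, put
$$U(y)=\Big(q^{1/(k+1)}+\big(1-q^{1/(k+1)}\big)y\Big)^{k+1},\qquad\nu=U'/U .$$
Then $\Lambda=\int_0^1\nu=\ln(1/q)$.

Fix $D>4$, put $W=D-2\sqrt D$, and take $n$ large. Mark $N=\lfloor\Lambda n\rfloor$ cells on $m=\lceil\Lambda\rceil+1$ cyclic diagonals of the upper left $(n-1)\times(n-1)$ block. Each line contains at most $m$ marked cells. Label the marked cells with the quantiles of order $1/N,\dots,N/N$ of the density $\nu/\Lambda$. Assign the following logits:

- a marked cell with label $y$ gets $\ln(n-1)+2\sqrt D+Wy$;
- each cell of column $n$ gets $\ln(n-1)+\sqrt D$;
- every other cell gets $0$.

The excess range is $D$.

**The limit in $n$.** Any $p$ pairwise compatible cells lie in $M$ with probability $1/(n(n-1)\cdots(n-p+1))$. All but $O(n^{p-1})$ of the $p$-tuples of marked cells are pairwise compatible. So the factorial moment measures of the labels present in $M$ converge to $(\nu\,dy)^{\otimes p}$. By the method of moments, these labels converge in law to a Poisson process $\mathcal P$ of intensity $\nu$. It has no point above $y$ with probability $U(y)$.

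**The value of $\varepsilon_k$.** If $M$ contains a marked cell, the unmarked cells have total weight at most $2e^{-\sqrt D}$. Otherwise, the cells outside column $n$ have total weight at most $e^{-\sqrt D}$. So the probability that $k+1$ draws are distinct and not all marked is $O_k(e^{-\sqrt D})$.

The probability that they are distinct and all marked is, up to $o(1)$, the expectation of a bounded continuous function of the labels present. By the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4), its limit as $n\to\infty$ is
$$\int_{[0,1]^{k+1}}\mathbb E\left[\frac{\prod_{i=0}^k\nu(y_i)\,e^{Wy_i}}{\big(\sum_{i=0}^ke^{Wy_i}+V\big)^{k+1}}\right]dy_0\cdots dy_k,\qquad V=\sum_{y\in\mathcal P}e^{Wy}+e^{-\sqrt D}+e^{-2\sqrt D}.$$

Multiply by $W^k$, substitute $y_i=y_0+v_i/W$ for $i\ge1$, and let $D\to\infty$. For $y_0\in(0,1)$, the variable $e^{-Wy_0}V$ almost surely tends to $0$ if $\mathcal P$ has no point above $y_0$, and to $\infty$ otherwise. The integrand is dominated by a constant times
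$$\frac{e^{v_1+\dots+v_k}}{(1+e^{v_1}+\dots+e^{v_k})^{k+1}},$$
whose integral over $\mathbb R^k$ is $1/k!$. By dominated convergence, the limit is
$$\frac1{k!}\int_0^1\nu^{k+1}U=\frac1{k!}\int_0^1\frac{(U')^{k+1}}{U^k}=z .$$
Since $W/D\to1$, choosing $n=n(D)$ large enough gives $\varepsilon_kD^k\to z$ and $n/D\to\infty$.

**Attention on lines.** Any $K$ lines contain at most $mK$ marked cells, each present with probability $1/n$. Hence
$$\kappa_K\le\frac{mK}n+\Pr(M\text{ has no marked cell})+2e^{-\sqrt D}.$$
For $K=o(n)$, the right side tends to $q=(1-(z/z_k)^{1/(k+1)})^{k+1}$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

Put $\lambda=\ln(1/\varepsilon)$, $\Delta=(1-2\alpha)\lambda$ and $\theta=\varepsilon^\alpha+1/n$. Let
$$I=\big[\ln(n-1)+\Delta,\ \ln(n-1)+(\beta+\alpha)\lambda\big].$$
The choice of $\alpha$ gives $\beta+\alpha<(K+1)(1-2\alpha)$, so $I$ has length less than $K\Delta$. Define the compact, possibly empty, set
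$$S=\{t\in I:\ G(t)\ge14/n,\ g(t)\ge\theta\}.$$
By Lemma 1(c),
$$\Pr(Y\notin S)\le\varepsilon^{2\alpha}+\varepsilon^\alpha+\varepsilon+\frac{14}n+K\lambda\theta.\tag{8}$$

We next bound $\delta$ on $S$. The function $e^{2t}T_1(t)$ is nondecreasing, so $\varepsilon\ge\int_t^\infty T_1\ge T_1(t)/2$ for every $t$. For $t\in S$, Lemma 3, the second bound of Lemma 4, and $g_c\le1/(en)\le\theta/e$ give
$$2\varepsilon\ge T_1(t)\ge\frac12\cdot\frac23\,\delta(t)\Big(1-\frac1e\Big)\theta\ge\frac{\theta\,\delta(t)}5 .$$
Thus $\delta\le10\varepsilon/\theta$ on $S$.

Choose $t_1=\max S$ and $t_{p+1}=\max\big(S\cap(-\infty,t_p-\Delta]\big)$ for as long as possible. This produces at most $K$ points. The intervals $(t_p-\Delta,t_p]$ are disjoint and cover $S$. Lemma 6, inequality (8) and $\varepsilon e^\Delta=\varepsilon^{2\alpha}\le\theta^2$ give
$$1-\rho_K\le4\varepsilon^\alpha+\frac{14}n+K\lambda\theta+10K\theta\le K(24+\lambda)\,\theta.\qquad∎$$

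Corollary 2 is the case $K=1$.

### B.2 Proof of Proposition 1

Put $\Delta=\ln(4/\varepsilon)$. Mark the cells $(i,j)$ with $i\le n/2$ and $j\le K$, and mark all of column $K+1$. Give a marked cell in column $j$ the logit $\ln(n-1)+(K+2-j)\Delta$, and give all other cells logit $0$. The excess range is $(K+1)\Delta$.

On every shuffle, $1-w^*\le\sum_{p\ge1}e^{-p\Delta}\le2e^{-\Delta}$. So the blur is at most $\varepsilon$.

Each of the first $K+1$ columns contains the largest logit with probability at least $2^{-K}-o(1)$. Any $K$ lines omit one of these columns and contain at most $K$ of its cells. They therefore miss at least $2^{-K}-o(1)$ of the attention. ∎

## C Proof of Theorem 4

The examples were given in A.5, so it remains to prove the lower bound.

**Light lines.** Call a line *heavy* if $\int g_\ell\ge2/K$, and *light* otherwise. The integrals over all lines sum to $2$, so there are at most $K$ heavy lines. Let $\tilde\delta$ be the sum of $g_c$ over the cells that lie in no heavy line. Then $1-\kappa_K\le\int\tilde\delta$.

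For a light line and every $t$, Lemma 1(a) gives
$$g_\ell(t)=\int_t^\infty e^{t-s}g_\ell(t)\,ds\le\int g_\ell<\frac2K .$$
Choose $k+1$ pairwise compatible cells outside the heavy lines, one at a time. At each step, at most $2k$ light lines are forbidden. So the sum of $\prod_ig_{c_i}(t)$ over such ordered tuples is at least $(\tilde\delta(t)-4k/K)_+^{k+1}$.

**The window.** Let $I=[\ln n-\sqrt D,\ B+\sqrt D]$, whose length is $(1+o(1))D$. Since $Z\ge n$, the probability that $Y$ lies below $I$ tends to $0$.

If $w^*\le1/(k(k+1))$, then $k+1$ draws are distinct with probability at least $1/2$. So this event has probability at most $2\varepsilon_k$. The first inequality in (2) then gives
$$\Pr(Y>B+\sqrt D)\le2\varepsilon_k+k(k+1)e^{-\sqrt D}\to0 .$$

**Conclusion.** Let $f=(\tilde\delta-4k/K)_+$ on $\{t\in I:G(t)\ge n^{-1/2}\}$, and let $f=0$ elsewhere. Put $\mu=\int f$. Then
$$1-\kappa_K\le\mu+\frac{4k|I|}K+n^{-1/2}+\Pr(Y\notin I)=\mu+o(1).$$
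Lemmas 1(b), 3 and 5 give
$$\varepsilon_k\ge\frac{1-o(1)}{k!}\int\frac{f^{k+1}}{G^k}\ge(1-o(1))\,\frac{z_k}{D^k}\Big(1-(1-\mu)^{1/(k+1)}\Big)^{k+1}.$$
Solving for $1-\mu$ and using $\varepsilon_kD^k\to z$ proves the theorem. ∎
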